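# Identification of BV diffusion coefficients with Lipschitz states: a logarithmic stability estimate, sharp in dimension $n\ge 3$

Claude

*Autonomous unpublished manuscript*

**Key Words:** Parameter Identification, Bounded Variation Functions, Conditional Stability.

**AMS Subject Classification:** 35R30, 49N45, 26B30, 35J25.

**Abstract**

We study how accurately a coefficient $u$ of bounded variation, lying between two positive constants, is determined by one solution of $-\operatorname{div}(u\nabla y)=f$. Assume that $f$ also lies between two positive constants and that the true state has a bounded gradient. We prove that a bound $M$ on the total variations and an error $\delta$ in the state lead to an error in $L^q(\Omega)$, $1<q<\infty$, of order at most $(M/|\log\delta|)^{1/q}$. The proof relies on a multiscale inequality for BV functions. In smooth domains of dimension $n\ge3$, with $f\equiv1$ and sufficiently large bounds on the variation and the gradient, this order is exact, however small the contrast. In that setting no Hölder estimate holds, and least squares with total variation regularization attains the best possible worst-case rate.

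## 1 A problem of parameter identification

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$. Let $f\in L^\infty(\Omega)$, $0<u_{min}<u_{max}$, and
$$K=\{u\in L^\infty(\Omega):u_{min}\le u\le u_{max}\}.$$
The state $y_u\in H^1_0(\Omega)$ of a coefficient $u\in K$ is the solution of
$$-\operatorname{div}(u\nabla y)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1}$$
To recover a possibly discontinuous coefficient from an observation $y_d$ of its state, Casas, Kunisch and Pola [8] considered the problem
$$(\mathcal{OC})\qquad \min_{u\in K\cap BV(\Omega)}\int_\Omega|y_u-y_d|^2dx+\beta\int_\Omega|\nabla u|.$$
They treated the existence of solutions and their approximation by piecewise constant functions. Our question is how far a solution can be from the coefficient that produced the data. We use the Euclidean total variation; the equivalent seminorm of [8] would only change the constants.

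For regular coefficients the dependence on the state is of Hölder type; see Alessandrini [2] for the planar case. Bonito, Cohen, DeVore, Petrova and Welper [6] proved Hölder estimates for positive $f$ and coefficients in $H^s(\Omega)$, $1/2<s\le1$, under an integrability condition on the gradients of the states when $s<1$. They also asked for the best exponents. Coefficients with jumps lie outside these spaces, and are covered in [6] only in one dimension or when they are constant on a fixed partition. Uniqueness was studied by Vainikko and Kunisch [16] for piecewise smooth data and by Bachmayr and Nguyen [5] in $BV\cap C^{0,\alpha}$. I know of no stability estimate for general BV coefficients in dimension $n\ge3$.

We work with the class
$$\mathcal U(M,G)=\Big\{u\in K\cap BV(\Omega):\ \int_\Omega|\nabla u|\le M,\ \ \|\nabla y_u\|_{L^\infty(\Omega)}\le G\Big\}.$$
The gradient bound is the condition $\mathbf{GC}(1,G)$ of [6], and nothing is claimed here without it. In a smooth domain it holds, for instance, for piecewise Hölder coefficients with finitely many disjoint smooth inclusions; see Li and Vogelius [14]. In the upper estimates it is required of only one of the two coefficients being compared.

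Theorems 3.1 and 5.1 together give the main result. *Let $n\ge3$, $\Gamma$ of class $C^\infty$, $f\equiv1$ and $1<q<\infty$. For all sufficiently large $M$ and $G$ and all $0<\delta\le1/2$,*
$$\frac1C\min\Big\{1,\frac{M}{|\log\delta|}\Big\}\le\sup_{\substack{u,v\in\mathcal U(M,G)\\ \|y_u-y_v\|_{L^2}\le\delta}}\int_\Omega|u-v|^qdx\le C\min\Big\{1,\frac{GM}{|\log\delta|}\Big\},\tag{2}$$
*with $C$ independent of $M$, $G$ and $\delta$.*

On this class the problem is therefore exponentially ill-posed, although the state is observed everywhere. In the same setting we show that, on sufficiently large balls of $W^{1,p}(\Omega)$, $1<p\le2$, the best interior Hölder exponent for $H^1$ data is $1-1/p$. In Section 6 we prove that $(\mathcal{OC})$ attains the rate (2).

The upper bound is a quantitative form of the chain rule of Anzellotti [4] for the pairing of a bounded field with a BV function. It rests on the inequality of Section 2. Related multiscale estimates are due to Cohen, Dahmen, Daubechies and DeVore [10] and to Cheeger, Kleiner and Naor [9]. The averaging over chords is borrowed from the proof of Hardy's inequality in Davies [12].

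For the lower bound we prescribe the state and compute the coefficient, as David and Mayboroda [11] do for another purpose. We use the mixing flows of Alberti, Crippa and Mazzucato [1]. The difficulty is to realize these flows exactly by the gradient lines of a solution of (1), without altering $f$. This is done in Section 4.

## 2 An inequality in the space BV

Let $c\in L^1_{loc}(\mathbb R^n)$ have finite total variation. For a ball $B=B(x,r)$ put
$$a(x,r)=\inf\{s:|\{c\le s\}\cap B|\ge\tfrac13|B|\},\qquad b(x,r)=\inf\{s:|\{c\le s\}\cap B|\ge\tfrac23|B|\}.$$
Each of the sets $\{c<a\}$, $\{a<c<b\}$ and $\{c>b\}$ fills at most one third of $B$. Each of $\{c\le a\}$ and $\{c\ge b\}$ fills at least one third. Hence, if $c_B$ is the mean of $c$ on $B$,
$$\max\{|a-c_B|,|b-c_B|\}\le\frac3{|B|}\int_B|c-c_B|\,dz.\tag{3}$$

Let $\Theta:\mathbb R\to\mathbb R$ be convex and Lipschitz, and let $P_{x,r}$ be the affine function that coincides with $\Theta$ at $a(x,r)$ and $b(x,r)$. If $a=b$, its slope is taken to be the right derivative of $\Theta$ at $a$. Fix $\kappa=\kappa(n)\in(0,1)$ such that $|B(z,1)\setminus B(0,1)|\le|B_1|/15$ for $|z|\le\kappa$, and define
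$$\mathcal E(r)=\int_{\mathbb R^n}\frac1{|B_{\kappa r}|}\int_{B(x,\kappa r)}\big|\Theta(c(z))-P_{x,r}(c(z))\big|\,dz\,dx .$$
Poincaré's inequality shows that $\mathcal E(r)/r$ is bounded. The next theorem says that it is summable over the scales.

**Theorem 2.1** *With the above notation,*
$$\int_0^\infty\frac{\mathcal E(r)}{r}\,\frac{dr}{r}\le60\operatorname{Lip}(\Theta)\int_{\mathbb R^n}|\nabla c|.\tag{4}$$

We begin with sets.

**Lemma 2.2** *Let $E\subset\mathbb R^n$ be a Borel set of finite perimeter, and let $E(r)=\{z\in E:|E\cap B(z,r)|\le\frac25|B_r|\}$. Then*
$$\int_0^\infty|E(r)|\,\frac{dr}{r^2}\le5\operatorname{Per}(E).$$

*Proof:* For a unit vector $\nu$ let
$$l^\pm(z,\nu)=\sup\{s\ge0:\ z\pm s'\nu\in E\text{ for a.e. }s'\in(0,s)\},\qquad l=l^++l^-.$$
Almost every line parallel to $\nu$ meets $E$, up to a null set, in finitely many intervals with disjoint closures. The number of their endpoints, integrated over the lines, is at most $\operatorname{Per}(E)$; see [3, Section 3.11]. The integral of $1/l$ over a bounded interval of this family is one, and over an unbounded one it is zero. Thus
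$$\int_E \frac{dz}{l(z,\nu)}\le\frac12\operatorname{Per}(E).$$
If $g(z)$ denotes the mean of $1/l(z,\nu)$ over the unit sphere, then $\int_Eg\,dz\le\frac12\operatorname{Per}(E)$.

Let $z\in E(r)$. By polar coordinates, the directions with $l^+\ge r$ fill at most $2/5$ of the sphere, and so do those with $l^-\ge r$. Hence $l<2r$ on at least one fifth of the sphere, and $g(z)\ge1/(10r)$. It follows that $\int_0^\infty 1_{E(r)}(z)\,r^{-2}dr\le10g(z)$ for every $z\in E$. Integration over $E$ proves the lemma. $\square$

*Proof of Theorem 2.1:* We have
$$\Theta(s)=\alpha_0+\alpha_1s+\frac12\int(|s-\tau|-|\tau|)\,d\Theta''(\tau),\qquad \tfrac12\Theta''(\mathbb R)\le\operatorname{Lip}(\Theta).$$
The function $P_{x,r}$ depends linearly on $\Theta$, and $c-\tau$ has the same variation as $c$. It is therefore enough to treat $\Theta(s)=|s|$.

For $\tau\in\mathbb R$ consider the open intervals $I_1(\tau)=(\tau,\infty)$, $I_2(\tau)=(-\infty,\tau)$, the interval $I_3(\tau)$ with endpoints $\tau/2$ and $\tau$, and $I_4(\tau)=(-\tau,\tau)$, which is empty for $\tau\le0$. We claim that for every $s\in\mathbb R$
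$$\big||s|-P_{x,r}(s)\big|\le2\sum_{j=1}^4\big|\{\tau:\ s\in I_j(\tau),\ a\notin I_j(\tau),\ b\notin I_j(\tau)\}\big|.\tag{5}$$
If $s\ge b$, the left side is at most $2(s-b)$, and the term $j=1$ suffices. If $s\le a$ we use $j=2$.

If $a<s<b$, the left side vanishes unless $a<0<b$. By symmetry assume that $s\ge0$, and put $\gamma=\min\{|a|,b\}$. The left side is then
$$\frac{2|a|(b-s)}{b+|a|}\le2\min\{\gamma,b-s\}\le2\min\{s,b-s\}+2(\gamma-s)^+ .$$
The last two terms are the contributions of $j=3$ and $j=4$. This proves (5).

Let $E_{j,\tau}=\{c\in I_j(\tau)\}$. If $I_j(\tau)$ contains neither $a(x,r)$ nor $b(x,r)$, then $E_{j,\tau}$ fills at most one third of $B(x,r)$. By the choice of $\kappa$, this implies $E_{j,\tau}\cap B(x,\kappa r)\subset E_{j,\tau}(r)$. So (5) gives
$$\mathcal E(r)\le2\sum_{j=1}^4\int_{\mathbb R}|E_{j,\tau}(r)|\,d\tau .$$
By the coarea formula,
$$\sum_{j=1}^4\int_{\mathbb R}\operatorname{Per}(E_{j,\tau})\,d\tau\le(1+1+3+1)\int_{\mathbb R^n}|\nabla c|.$$
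Lemma 2.2 now yields (4). $\square$

## 3 Stability of the coefficient

**Theorem 3.1** *Let $M,G\ge1$, $u\in\mathcal U(M,G)$, and $v\in K$ with $\int_\Omega|\nabla v|\le M$. Assume that $\|y_u-y_v\|_{L^2(\Omega)}\le\delta$, where $0<\delta\le1/2$. Then*
$$\int_\Omega|u-v|\,|\nabla y_u|^2dx\le C\,\frac{GM}{|\log\delta|}.\tag{6}$$
*If moreover $f\ge f_0>0$, then for $1<q<\infty$*
$$\int_\Omega|u-v|^qdx\le C\,\frac{GM}{|\log\delta|}.\tag{7}$$
*The constants depend only on $\Omega$, $u_{min}$, $u_{max}$, $\|f\|_\infty$ and, in (7), on $f_0$ and $q$.*

*Proof:* Put $y=y_u$, $e=y_v-y_u$, $\sigma=u\nabla y$ and $c=1-v/u$. We have $\|y\|_\infty+\|\nabla y\|_{L^2}\le C$. The left sides of (6) and (7) are thus bounded, and we may assume that $GM\le|\log\delta|$.

Extended by zero, $c$ satisfies $|c|\le C$ and $\int_{\mathbb R^n}|\nabla c|\le CM$. The two state equations give, for $\psi\in H_0^1(\Omega)$,
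$$\int_\Omega\sigma\cdot\nabla\psi=\int_\Omega f\psi,\qquad\int_\Omega c\,\sigma\cdot\nabla\psi=\int_\Omega v\nabla e\cdot\nabla\psi.\tag{8}$$

We first estimate $\nabla e$. A mollification $c_r$ of $c$ at scale $r\le1$ satisfies $\|c-c_r\|^2_{L^2}\le CMr$ and $|\nabla c_r|\le C/r$. By (8),
$$\int_\Omega v|\nabla e|^2=\int_\Omega(c-c_r)\sigma\cdot\nabla e+\int_\Omega fc_re-\int_\Omega e\,\sigma\cdot\nabla c_r .$$
Hence $\|\nabla e\|_{L^2}^2\le C(G^2Mr+\delta/r)$. The choice $r=\delta^{1/2}$ gives
$$\|\nabla e\|_{L^2}\le CGM\delta^{1/4}.\tag{9}$$

Now let $1\le q<\infty$. Let $\Theta$ be convex, Lipschitz, and equal to $|s|^q$ for $|s|\le\|c\|_\infty+1$. Write $P_{x,r}(s)=\lambda s+\mu$. The slope $\lambda$ is bounded, and it is a subgradient of $\Theta$ at some $s_0\in[a,b]$. Since $\Theta(s_0)-\lambda s_0=-(q-1)|s_0|^q$ and $\mu=\Theta(a)-\lambda a$, we have
$$\big|\mu+(q-1)|c(z)|^q\big|\le C\big(|c(z)-a|+|c(z)-b|\big).\tag{10}$$

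Let $\phi\in H^1_0(\Omega)$ satisfy
$$|\phi|\le1,\qquad|\nabla\phi|\le32\,\delta^{-1/16},\tag{11}$$
and let $r\le\delta^{1/16}$. Take $\chi\in C_0^\infty(B_\kappa)$ with integral one, and put $\psi_x(z)=\phi(z)r^{-n}\chi((z-x)/r)$. Then
$$\int_{\mathbb R^n}\psi_x\,dx=\phi,\qquad |\psi_x|+r|\nabla\psi_x|\le Cr^{-n}1_{B(x,\kappa r)}.$$
By (8),
$$\int_\Omega|c|^q\sigma\cdot\nabla\psi_x-\mu\int_\Omega f\psi_x=\lambda\int_\Omega v\nabla e\cdot\nabla\psi_x+\int_\Omega\big(\Theta(c)-P_{x,r}(c)\big)\sigma\cdot\nabla\psi_x .$$
We integrate this identity with respect to $x$. By (10), (3) and Poincaré's inequality, replacing $-\mu$ by $(q-1)|c(z)|^q$ causes an error of at most $CMr$. Therefore
$$\int_\Omega|c|^q\big(\sigma\cdot\nabla\phi+(q-1)f\phi\big)\le C\Big(Mr+\frac{\|\nabla e\|_{L^2}}r+G\,\frac{\mathcal E(r)}r\Big).$$
By Theorem 2.1 there is an $r\in(\delta^{1/8},\delta^{1/16})$ with $\mathcal E(r)/r\le CM/|\log\delta|$. With this $r$ and (9) we obtain
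$$\int_\Omega|c|^q\big(\sigma\cdot\nabla\phi+(q-1)f\phi\big)\le C\frac{GM}{|\log\delta|}.\tag{12}$$

Note that $G\le|\log\delta|\le32\,\delta^{-1/32}$. Thus $\phi=y/(1+\|y\|_\infty)$ satisfies (11), and (12) with $q=1$ gives (6).

If $f\ge f_0$, then $y\ge0$. We take $\phi=\min\{y/\tau,1\}$ with $\tau=\delta^{1/32}$. This function satisfies (11) and $\sigma\cdot\nabla\phi\ge0$, so (12) bounds the integral of $|c|^q$ over $\{y\ge\tau\}$ as required.

For the remaining set, put $\eta=\min\{\tau^{-1/2}\operatorname{dist}(\cdot,\Gamma),1\}$ and test (1) with $\eta^2(2\tau-y)^+$. Young's inequality gives
$$f_0\,\tau\,|\{y<\tau,\ \eta=1\}|\le4u_{max}\tau^2\int_\Omega|\nabla\eta|^2\le C\tau^{3/2}.$$
Hence $|\{y<\tau\}|\le C\tau^{1/2}\le C/|\log\delta|$, and (7) follows. $\square$

For comparison we record the estimate in Sobolev spaces. It is a variant of [6, Theorem 4.3] and uses the same test function. What is new is its optimality, proved in Section 5.

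**Proposition 3.2** *Let $f\ge f_0>0$, $1<p\le2$ and $\Omega'\Subset\Omega$. If $u,v\in K$ lie in a bounded subset of $W^{1,p}(\Omega)$ and $\|\nabla y_u\|_\infty\le G$, then*
$$\|u-v\|_{L^2(\Omega')}\le C\|y_u-y_v\|_{H^1(\Omega)}^{1-1/p},\tag{13}$$
*with $C$ independent of $u$ and $v$.*

*Proof:* We keep the above notation, but extend $c$ to a bounded function in $W^{1,p}(\mathbb R^n)$. For $r\le1$ we have $\|c-c_r\|_{L^2}+r\|\nabla c_r\|_{L^2}\le Cr^{p/2}$. By (8),
$$\frac12\int_\Omega c_r^2(u|\nabla y|^2+fy)=\int_\Omega\big(v\nabla e+(c_r-c)\sigma\big)\cdot\nabla(yc_r)\le C\big(\|\nabla e\|_{L^2}+r^{p/2}\big)r^{p/2-1}.$$
Moreover $y\ge C^{-1}\operatorname{dist}(\cdot,\Gamma)^2$; see the proof of [6, Lemma 3.7]. We choose $r=\min\{1,\|\nabla e\|_{L^2}^{2/p}\}$, or let $r\to0$ if $e=0$. $\square$

## 4 A controllability problem

Put $d=n-1$ and write the points of $\mathbb R^n$ as $(x,t)\in\mathbb R^d\times\mathbb R$. We denote by $\|\cdot\|_k$ the norm of $C^k(\mathbb R^d)$. For $w\in C^{1,1}(\mathbb R^n)$ with $|\partial_tw|\le1/2$ define
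$$V_w=\frac{\nabla_xw}{1+\partial_tw}.$$
For a constant $g$, the two equations
$$\operatorname{div}\Big(\frac{m}{1+\partial_tw}\nabla(t+w)\Big)=g\qquad\text{and}\qquad\partial_tm+\operatorname{div}_x(mV_w)=g\tag{14}$$
are the same. Let $X_t$ be diffeomorphisms of $\mathbb R^d$ with $\partial_tX_t=V_w(X_t,t)$, and let $J_t=\det DX_t$. The solution of (14) with $m(\cdot,0)=m^0$ is given by
$$m(X_t(x),t)\,J_t(x)=m^0(X_0(x))\,J_0(x)+g\int_0^tJ_s(x)\,ds.\tag{15}$$
We regard $w$ as a control. We need to prescribe both the final position of the trajectories and the last integral in (15).

**Theorem 4.1** *There are positive constants $\varepsilon_0,L,C$, depending only on $d$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and suppose that $X_0-\mathrm{id}$ has compact support $S$ and $\|X_0-\mathrm{id}\|_{11}\le\varepsilon^2$. Then there is a $w$ supported in $(S+\bar B_1)\times[0,L]$, with $\|w\|_{C^{1,1}}\le C\varepsilon$, such that*
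$$X_L=\mathrm{id},\qquad\int_0^LJ_t\,dt\equiv L.\tag{16}$$
*Moreover $X_t(x)-x$ and $DX_t(x)-I$ have norm at most $C\varepsilon$ in $W^{1,\infty}(\mathbb R^d\times(0,L))$.*

*Proof:* We combine the second order motions of geometric control theory with a smoothing iteration in the spirit of Moser [15]. Write $X_t=\mathrm{id}+\xi$. Since the rows of the cofactor matrix of a gradient are divergence free,
$$\det(I+D\xi)-1=\operatorname{div}\mathcal N(\xi),\qquad\mathcal N(\xi)=\int_0^1\operatorname{adj}(I+sD\xi)\,\xi\,ds .$$
Here $\mathcal N(\xi)-\xi$ is a polynomial in $(\xi,D\xi)$ without terms of degree less than two. Consider the system
$$\partial_t\xi=V_w(x+\xi,t),\qquad\partial_t\omega=\mathcal N(\xi),\tag{17}$$
starting at $(X_0-\mathrm{id},0)$. Then $\operatorname{div}\omega=\int_0^t(J_s-1)\,ds$, so it suffices to steer $(\xi,\omega)$ to zero in $C^1$. We use the norm
$$\|(\xi,\omega)\|=\|\xi\|_{11}+\|\omega\|_{10}.$$

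*Step 1: an elementary move.* Let $\eta$ be small, and let $Z$ be a smooth, compactly supported field with $\|Z\|_k\le C_k\eta^2$ for all $k$. We construct a control on $0\le t\le1$ that produces approximately the displacement $Z$. The constants in this step depend only on $d$, the $C_k$ and the order of the norm.

Let $\zeta$ be a cut-off function equal to one near $\operatorname{supp}Z$, supported within distance one of that set, and with derivatives bounded independently of $Z$. Let $(A_j,A_j^*)$, $1\le j\le2d$, be the pairs
$$\Big(\frac{Z_i}{2\eta}\cos x_i,\ \eta\zeta\sin x_i\Big),\qquad\Big(-\frac{Z_i}{2\eta}\sin x_i,\ \eta\zeta\cos x_i\Big),\qquad1\le i\le d.$$
Direct computation gives
$$\sum_j(A_j\nabla A_j^*-A_j^*\nabla A_j)=Z.$$

Take $2d$ disjoint subintervals of $(0,1)$. In the $j$-th one fix test functions $\varphi_j,\psi_j$ with
$$\int\varphi_j=\int\psi_j=\int\varphi_j'\psi_j=0,\qquad\int\varphi_j'''\psi_j=1.$$
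This is possible because $1,\varphi',\varphi'''$ are linearly independent for every test function $\varphi\ne0$. Put
$$H=\sum_j\big(\varphi_j(t)A_j(x)+\psi_j(t)A_j^*(x)\big),\qquad w=\partial_tH.$$
Let $\mathrm{id}+\Xi_t$ be the flow of $V_w$ starting at the identity. In every norm $\|\cdot\|_k$,
$$V_w=\nabla\partial_tH-\partial_t^2H\,\nabla\partial_tH+O(\eta^3),\qquad \Xi_t=\nabla H+O(\eta^2).$$
Substituting these expansions into the differential equation, we get
$$\Xi_1=\int_0^1\big(D^2\partial_tH\,\nabla H-\partial_t^2H\,\nabla\partial_tH\big)dt+O(\eta^3)=Z+O(\eta^3).$$
Indeed, the first term integrates to zero because $\int\varphi_j'\psi_j=0$. The second gives $\sum_j(A_j\nabla A_j^*-A_j^*\nabla A_j)$ because $-\int\varphi_j''\psi_j'=\int\psi_j''\varphi_j'=1$. Also, since $\int_0^1H\,dt=0$, the field $R=\int_0^1\mathcal N(\Xi_t)\,dt$ is $O(\eta^2)$ in every norm $\|\cdot\|_k$.

Apply this control to (17), starting from a pair $(\xi,\omega)$ with $\|\xi\|_{11}\le C\eta_0^2$, where $\eta\le\eta_0$ and $\eta_0$ is small. At time $t$ the first component is
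$$\xi+\Xi_t\circ(\mathrm{id}+\xi)=\xi+\Xi_t+O(\eta_0^3)\quad\text{in }C^{11}.$$
Its image under $\mathcal N$ is $\xi+\mathcal N(\Xi_t)+O(\eta_0^3)$ in $C^{10}$. The effect of the move is therefore
$$(\xi,\omega)\longmapsto(\xi+Z,\ \omega+\xi+R)+O(\eta_0^3).\tag{18}$$

*Step 2: reduction of the error.* Let $\|(\xi,\omega)\|\le\varepsilon^2$ and $0<\theta\le1/4$. System (17) is invariant under the magnification
$$(\xi,\omega,w)\longmapsto(\theta^{-1}\xi,\ \theta^{-2}\omega,\ \theta^{-1}w)(\theta x,\theta t).$$
The magnified pair $(\tilde\xi,\tilde\omega)$ has norm at most $\eta_0^2$, where $\eta_0=\varepsilon/\theta$. Its highest derivatives $D^{11}\tilde\xi$ and $D^{10}\tilde\omega$ are bounded by $\theta^8\varepsilon^2$.

Convolve it with a kernel in $C_0^\infty(B_1)$ that reproduces polynomials of degree at most 10. By Taylor's formula this gives a decomposition $(\tilde\xi,\tilde\omega)=(\bar\xi,\bar\omega)+(\xi',\omega')$ with
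$$\|\bar\xi\|_k+\|\bar\omega\|_k\le C_k\eta_0^2\ \text{ for all }k,\qquad\|(\xi',\omega')\|\le C\theta^8\varepsilon^2.$$
In the magnified variables we apply four controls in succession.

1. Make the move with $Z=-\bar\xi$ and $\eta=\eta_0$. Let $R_1$ be its field $R$, and put $W=\bar\omega+\bar\xi+R_1$. Then $\|W\|_k\le C_k\eta_0^2$ for all $k$.
2. Make the move with $Z=-\theta^5W$ and $\eta=\theta^{5/2}\eta_0$.
3. Keep $w=0$ during a time $\theta^{-5}$.
4. Make the move with $Z=\theta^5W$ and $\eta=\theta^{5/2}\eta_0$.

Let $R_2$ and $R_3$ be the fields $R$ of the last two moves. They are $O(\theta^5\eta_0^2)=O(\theta^3\varepsilon^2)$. By (18), up to an error of norm at most $C_\theta\varepsilon^3$, the final pair is
$$\big(\xi',\ \ \omega'+(3+\theta^{-5})\xi'-\theta^5W+R_2+R_3\big).$$
Its norm is at most $C\theta^3\varepsilon^2$, with $C$ independent of $\theta$. We fix $\theta$, and then $\varepsilon_0$, so that
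$$C\theta^3\varepsilon^2+C_\theta\varepsilon^3\le(\theta\varepsilon)^2 .$$
In the magnified variables this stage lasts a time $T=3+\theta^{-5}$ and enlarges the supports by at most 3. Throughout the stage, $\|w\|_{C^2(\mathbb R^n)}$, $\|\xi\|_2$, $\|\partial_t\xi\|_1$ and $\|\omega\|_1$ are $O(\varepsilon)$.

*Step 3: iteration.* We repeat Step 2 indefinitely. Stage $j\ge1$ takes place at scale $\theta^j$, with $\theta^{j-1}\varepsilon$ in place of $\varepsilon$. The total duration is $L=T\sum_{j\ge1}\theta^j$, and the supports grow by at most $3\sum_{j\ge1}\theta^j\le1$.

In the original variables we have, during stage $j$,
$$|D^kw|+|D_x^k\xi|\le C\varepsilon\theta^{j(2-k)}\quad(k\le2),$$
$$|\partial_t\xi|+|\partial_tD_x\xi|\le C\varepsilon,\qquad|\omega|+|D_x\omega|\le C\varepsilon\theta^{2j}.$$
The control vanishes near the endpoints of each stage, so its extension by zero is of class $C^{1,1}$. As $t\to L$, both $\xi$ and $\omega$ tend to zero in $C^1$. This proves (16) and the stated bounds. $\square$

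We shall use the theorem after rescaling. Let $\ell\le1$, and suppose that $\ell^{-1}X_0(\ell\,\cdot)$ satisfies its hypothesis. We replace the resulting control by $\ell w(x/\ell,t/\ell)$ and call it a *layer of scale $\ell$*. It has thickness $\ell L$ and satisfies $|\nabla w|\le C\varepsilon$ and $|D^2w|\le C/\ell$.

For bounded Lipschitz $m^0$, formulas (15) and (16) give
$$m(\cdot,\ell L)=(m^0\circ X_0)J_0+g\ell L.\tag{19}$$
Inside the layer they give
$$\begin{aligned}|m(X_t,t)-m^0(X_0)-gt|&\le C\varepsilon(\|m^0\|_\infty+|g|),\\ |\nabla m|&\le C\operatorname{Lip}(m^0)+C\ell^{-1}(\|m^0\|_\infty+|g|).\end{aligned}\tag{20}$$
Where $x$ is at distance greater than $\ell$ from the support of $X_0-\mathrm{id}$, we have $w=0$ and $m=m^0+gt$.

## 5 Optimality of the estimates

**Theorem 5.1** *Let $n\ge3$, $\Gamma$ of class $C^\infty$ and $f\equiv1$, and let $0<u_{min}<u_{max}$ be arbitrary. There are positive constants $M_0,G_0,c_0$ and a cube $Q\Subset\Omega$ with the following properties.*

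*1) For every $M\ge M_0$ and $0<\delta\le1/2$ there are Lipschitz coefficients $u,v\in\mathcal U(M,G_0)$ such that $\|y_u-y_v\|_{H^1(\Omega)}\le\delta$ and*
$$\big|\{z\in Q:\ |u-v|\ge c_0,\ |\nabla y_u|\ge c_0\}\big|\ge c_0\min\Big\{1,\frac M{|\log\delta|}\Big\}.$$

*2) For every $1<p\le2$ there are sequences $u_N,v_N\in K$, bounded in $W^{1,p}(\Omega)$, whose states have gradients bounded by $G_0$, and positive numbers $\delta_N\to0$, such that*
$$\|y_{u_N}-y_{v_N}\|_{H^1(\Omega)}\le\delta_N,\qquad\|u_N-v_N\|_{L^2(Q)}\ge c_0\,\delta_N^{1-1/p}.$$

In this setting, then, the orders in $\delta$ of (6), (7) and (13) cannot be improved.

Multiplying the coefficients by a constant, we may assume that $u_{min}<1<u_{max}$. Fix $\gamma>0$ such that
$$[1-3\gamma,1+3\gamma]\subset[u_{min},u_{max}],\qquad 18\gamma^2\le8^{-n}.$$
We first construct a solution that depends on only one variable in some cube.

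**Lemma 5.2** *There is a Lipschitz coefficient $u_0$ with $|u_0-1|\le\gamma$, whose state $y_0$ is Lipschitz, such that in suitable Cartesian coordinates*
$$y_0=\mathrm{const}-k_0t,\qquad k_0u_0=m_0+t\qquad\text{in }Q=[-2s,2s]^n\subset\Omega,$$
*where $k_0,m_0,s$ are positive constants.*

*Proof:* Let $\Delta Y^*=1$ in $\Omega$ and $Y^*=0$ on $\Gamma$. By Hopf's lemma, $\nabla Y^*\ne0$ in a collar $\{Y^*\ge-\tau\}$. Take the origin in the interior of the collar, and choose the axes so that $\nabla Y^*(0)=k_0e_n$ with $k_0>0$.

For small $\varrho$, a cut-off function gives a smooth $Y$ that equals $Y^*$ outside $B_{2\varrho}$ and $Y^*(0)+k_0t$ in $B_\varrho$, with $|\nabla Y-\nabla Y^*|\le C\varrho$ and $|D^2Y|\le C$. The gradient lines of $Y$ cross the collar in bounded time and spend a time $O(\varrho)$ in $B_{2\varrho}$.

Solve $\operatorname{div}(\hat u\nabla Y)=1$ along these lines, with $\hat u=1$ on the inner boundary of the collar, and put $\hat u=1$ in the rest of $\Omega$. The equation reads
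$$\nabla Y\cdot\nabla(\hat u-1)+(\hat u-1)\Delta Y=1-\Delta Y.$$
Its right side is bounded and supported in $\bar B_{2\varrho}$. Hence $\hat u$ is smooth and $|\hat u-1|\le C\varrho$. Fix $\varrho$ so that $C\varrho\le\gamma/2$. In $B_\varrho$ we have $k_0\hat u=m^0(x)+t$, with $m^0$ smooth and positive.

It remains to make $m^0$ constant. Take $\chi\in C_0^\infty(\mathbb R^d)$ equal to one near the origin. For small $\ell$ let $X_0$ be the inverse of the map
$$x\longmapsto x+\chi(x/\ell)\,e_1\int_0^{x_1}\Big(\frac{m^0(r,x_2,\dots,x_d)}{m^0(0)}-1\Big)dr .$$
Then $(m^0\circ X_0)J_0=m^0(0)$ near the origin. Also $\ell^{-1}X_0(\ell\,\cdot)\to\mathrm{id}$ in $C^{11}$ as $\ell\to0$.

Insert the corresponding layer in a cylinder $D\times[0,\ell L]\subset B_\varrho$. That is, replace $Y$ there by $Y+k_0w$ and $\hat u$ by $m/(k_0(1+\partial_tw))$, where $m$ solves (14) with $g=1$ and initial value $m^0$.

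By (19), on the top of the cylinder the new coefficient differs from $\hat u$ by a smooth function with compact support in $D$. The top lies in a level surface of $Y$. Between this surface and $\Gamma$, add to $\hat u$ the solution $u'$ of $\operatorname{div}(u'\nabla Y)=0$ whose initial value is that difference, extended by zero.

The resulting coefficient $u_0$ is Lipschitz, and its state is $-(Y+k_0w)$. By (20), $u_0\to\hat u$ uniformly as $\ell\to0$, so $|u_0-1|\le\gamma$ for small $\ell$. Just above the centre of the top, $k_0u_0=m^0(0)+t$. We choose $Q$ there and translate the coordinates. $\square$

The second ingredient is the quasi-self-similar mixing of Alberti, Crippa and Mazzucato [1], in the smooth form given by Bruè and De Lellis [7, Section 4].

**Proposition 5.3** ([1], [7]) *For $k\ge0$ there are smooth functions $\rho_k(x,\tau)$ and smooth divergence free fields $U_k(x,\tau)$ on $\mathbb R^2\times[0,1]$, vanishing for $x\notin[0,1]^2$, such that*
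$$\partial_\tau\rho_k+U_k\cdot\nabla\rho_k=0,\qquad\rho_k(\cdot,1)=\rho_{k+1}(\cdot,0),\qquad\rho_0(\cdot,0)\not\equiv0,$$
$$|\rho_k|\le C,\qquad|\nabla\rho_k|\le C5^k,\qquad|D_x^jU_k|\le C_j5^{(j-1)k}\quad(j\ge0).$$
*Moreover $\rho_k(\cdot,0)$ has mean zero on every square of the grid of side $5^{-k}$.*

The last property gives $\rho_k(\cdot,0)=\operatorname{div}\Lambda_k$, where $\Lambda_k$ is supported in $[0,1]^2$ and $|\Lambda_k|\le C5^{-k}$.

If $d>2$, we multiply $\rho_k$ and $\Lambda_k$ by a fixed nonzero test function of $(x_3,\dots,x_d)\in(0,1)^{d-2}$. We multiply $U_k$ by another such function, equal to one on the support of the first. The equations, the bounds and the representation by $\Lambda_k$ then hold in $\mathbb R^d$.

*Proof of Theorem 5.1:* Let $N\ge1$ and $0<\lambda\le\lambda_0$, and put $\ell_k=\lambda5^{-k}$. The constants below do not depend on $N$ or $\lambda$.

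*Step 1: the coefficient $u$.* Fix a small $\varepsilon$, and divide $[0,1]$ into $I$ equal subintervals. Consider the forward and backward flow maps of $\lambda U_k(x/\lambda,\tau)$ over one subinterval. They preserve volume, and after magnification by $1/\ell_k$ they are within $C/I$ of the identity in $C^{11}$. We fix $I$ with $C/I\le\varepsilon^2$. Each of these maps, taken as $X_0$, then defines a layer of scale $\ell_k$.

Starting at $t=s/2$, stack upwards the $I$ layers of the backward flow maps for $k=0$, in the order of increasing $\tau$. Continue with those for $k=1$, and so on up to $k=N-1$. The stack ends at
$$t_N=\frac s2+IL\sum_{k<N}\ell_k.$$
By (19), the solution of (14) with $g=0$ that enters this stack as $\rho_0(x/\lambda,0)$ leaves it as $\rho_N(x/\lambda,0)$. Between $-t_N$ and $-s/2$, stack the layers of the forward flow maps in the opposite order. They take $\rho_N(x/\lambda,0)$ to $\rho_0(x/\lambda,0)$.

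Let $w$ be the sum of all these controls. If $\lambda_0$ is small, then $w$ is supported in $[-s,s]^n$ and $t_N+\ell_N\le s$.

Let $m$ solve (14) with $g=1$ and $m=m_0+t$ for $t\le-t_N$. By (19), $m=m_0+t$ again at the end of every layer. We can therefore define
$$u=\frac m{k_0(1+\partial_tw)}\ \text{ in }Q,\qquad u=u_0\ \text{ in }\Omega\setminus Q .$$
This coefficient is Lipschitz and equals $u_0$ outside the layers. Its state is exactly $y_u=y_0-k_0w$, so $|\nabla y_u|\le C$. By (20), $|u-1|\le2\gamma$ if $\varepsilon$ was chosen small enough.

*Step 2: the coefficient $v$.* Let $\tilde m$ solve (14) with $g=0$ and $\tilde m=\rho_N(x/\lambda,0)$ for $t\le-t_N$. Then $|\tilde m|\le C$, and
$$\tilde m=\rho_0(x/\lambda,0)\ \text{ for }|t|\le s/2,\qquad\tilde m=\rho_N(x/\lambda,0)\ \text{ for }|t|\ge t_N .$$
Let $\chi(t)$ be a cut-off function equal to one for $|t|\le t_N$ and to zero for $|t|\ge t_N+\ell_N$, with $|\chi'|\le2/\ell_N$. Put
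$$v=u+\gamma'\,\frac{\chi(t)\,\tilde m}{1+\partial_tw},$$
where the fixed constant $\gamma'>0$ is so small that $|v-1|\le3\gamma$.

By (14),
$$-\operatorname{div}(v\nabla y_u)=1+k_0\gamma'\chi'(t)\rho_N(x/\lambda,0).$$
Hence $e=y_v-y_u$ solves
$$\operatorname{div}(v\nabla e)=\operatorname{div}F,\qquad F=k_0\gamma'\chi'(t)\big(\lambda\Lambda_N(x/\lambda),0\big).$$
We have $|F|\le C$ and $|\operatorname{div}F|\le C/\ell_N$. The field $F$ is supported in two plates of width $\lambda$ and thickness $\ell_N$. Consequently
$$\|y_u-y_v\|_{H^1}^2\le C\lambda^d\ell_N.\tag{21}$$
In the tube $[0,\lambda]^d\times[-s/2,s/2]$ we have $v-u=\gamma'\rho_0(x/\lambda,0)$ and $|\nabla y_u|=k_0$. So, for some $c_1>0$,
$$\big|\{z\in Q:|u-v|\ge c_1,\ |\nabla y_u|\ge c_1\}\big|\ge c_1\lambda^d.\tag{22}$$

By (20), $|\nabla u|+|\nabla v|\le C/\ell_k$ in the layers of scale $\ell_k$, which occupy a volume of at most $C\lambda^d\ell_k$. The same holds in the two plates, with $k=N$. In the tube the gradients are $O(1/\lambda)$, and elsewhere $u=v=u_0$. For $1\le p\le2\le d$ the tube contributes $C\lambda^{d-p}\le C$, and we obtain
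$$\int_\Omega\big(|\nabla u|^p+|\nabla v|^p\big)\le C\Big(1+\lambda^d\sum_{k=0}^N\ell_k^{1-p}\Big).\tag{23}$$

*Step 3: the gradient of $y_v$.* Let $z\in[-3s/2,3s/2]^n$, and put $\Phi(r)=\int_{B(z,r)}|\nabla e|^2$ for $r\le s/2$. We have $\Delta e=\operatorname{div}((1-v)\nabla e+F)$. Comparison with the harmonic function that has the same values on $\partial B(z,r)$ gives
$$\Phi(r/8)\le(2\cdot8^{-n}+36\gamma^2)\Phi(r)+4\int_{B(z,r)}|F|^2\le\tfrac12\,8^{1-n}\Phi(r)+C\ell_Nr^{n-1}.$$
By (21), $\Phi(s/2)\le C\ell_N$. Iteration then yields $\Phi(r)\le C\ell_Nr^{n-1}$ for all $r\le s/2$. In particular the mean of $|\nabla e|^2$ over $B(z,\ell_N)$ is bounded.

Since $|\nabla v|+|\operatorname{div}F|\le C/\ell_N$, the interior $C^{1,\alpha}$ estimate on this ball, after rescaling, gives $|\nabla e(z)|\le C$; see [13, Section 8.11]. Outside $[-s,s]^n$ we have $v=u_0$ and $F=0$. The same estimates, applied up to $\Gamma$, bound $\nabla e$ at the remaining points. Thus both states have gradients bounded by a constant $G_0$.

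*Step 4: choice of the parameters.* For $p=1$ the right side of (23) is at most $C_1(1+N\lambda^d)$. Put $M_0=2C_1$, and choose
$$N=\lceil C_2|\log\delta|\rceil,\qquad\lambda^d=\min\Big\{\lambda_0^d,\frac M{2C_1N}\Big\}.$$
Then $u,v\in\mathcal U(M,G_0)$. If $C_2$ is large, (21) gives $\|y_u-y_v\|_{H^1}\le\delta$. Now (22) proves 1).

For $1<p\le2$ choose $\lambda^{d+1-p}=5^{-N(p-1)}$, which is admissible for large $N$. Then $\lambda^d=\ell_N^{p-1}$, so the right side of (23) is bounded. By (21) and (22),
$$\|y_u-y_v\|_{H^1}\le C\ell_N^{p/2}=:\delta_N,\qquad\|u-v\|^2_{L^2(Q)}\ge c_1^3\,\ell_N^{p-1}.$$
This proves 2). $\square$

**Remark 5.4** Under the hypotheses of Theorem 5.1, Hölder stability also fails at a single coefficient. Choose $N_j\ge2^j$ increasing rapidly and $\lambda_j^d=2^{-j}/N_j$. Translate the corresponding stacks in the $x$ variables so that they lie in disjoint columns of $[-s,s]^n$.

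A stack changes neither the coefficient nor the state outside its layers, so all of them can be inserted at once. Since $\sum_jN_j\lambda_j^d<\infty$, this gives one $u\in K\cap BV(\Omega)$ with Lipschitz state. Step 2 in the $j$-th column gives coefficients $v_j\in K$ of uniformly bounded variation with
$$\|y_u-y_{v_j}\|_{H^1}\le C5^{-N_j/2},\qquad \|u-v_j\|_{L^1}\ge C^{-1}N_j^{-2}.$$

## 6 Application to Problem $(\mathcal{OC})$

For $h>0$ let $K_h$ be the set of functions in $K$ that are constant on the intersection of $\Omega$ with each cube of a Cartesian grid of side $h$. This is the discretization of [8], on a uniform grid. Put $K_0=K\cap BV(\Omega)$. For $h\ge0$ let $(\mathcal{OC}_h)$ be the problem of minimizing the cost of $(\mathcal{OC})$ over $K_h$. It has a solution; see [8, Sections 4 and 5].

**Theorem 6.1** *Let $f\ge f_0>0$, $1<q<\infty$, $M,G\ge1$ and $u^\dagger\in\mathcal U(M,G)$. Assume that $\|y_d-y_{u^\dagger}\|_{L^2}\le\delta$ and $\beta=\delta+h^{1/2}\in(0,1/2]$. Then every solution $\bar u$ of $(\mathcal{OC}_h)$ satisfies*
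$$\|\bar u-u^\dagger\|_{L^q(\Omega)}\le C\Big(\frac{GM}{|\log\beta|}\Big)^{1/q}.\tag{24}$$
*Under the hypotheses of Theorem 5.1, with $M\ge M_0$, $G\ge G_0$ and $0<\delta\le1/2$, every map $\mathcal R:L^2(\Omega)\to L^q(\Omega)$ satisfies*
$$\sup_{\substack{u^\dagger\in\mathcal U(M,G)\\ \|y_d-y_{u^\dagger}\|_{L^2}\le\delta}}\|\mathcal R(y_d)-u^\dagger\|_{L^q(\Omega)}\ge\frac1C\min\Big\{1,\frac M{|\log\delta|}\Big\}^{1/q}.\tag{25}$$

*Proof:* Since $K$ is bounded, in proving (24) we may assume that $\beta$ is small and $GM\le|\log\beta|$.

If $h=0$, let $u_h=u^\dagger$. Otherwise extend $u^\dagger$ by $u_{min}$ and let $u_h$ be its average on each cube. By Poincaré's inequality on cubes and on pairs of adjacent cubes,
$$\int_\Omega|\nabla u_h|\le CM,\qquad \|u_h-u^\dagger\|_{L^2}^2\le CMh.$$
By (8), $\|y_{u_h}-y_{u^\dagger}\|^2_{L^2}\le CG^2Mh\le CM\beta$. The cost of $u_h$, and hence that of $\bar u$, is thus at most $CM\beta$. It follows that
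$$\int_\Omega|\nabla\bar u|\le CM,\qquad\|y_{\bar u}-y_{u^\dagger}\|_{L^2}\le C(M\beta)^{1/2}\le\beta^{1/4}.$$
Theorem 3.1 with $u=u^\dagger$ and $v=\bar u$ gives (24). No bound on $\nabla y_{\bar u}$ is needed.

For (25), take $u,v$ from Theorem 5.1 and $y_d=y_u$. This observation is admissible for both coefficients, and $\mathcal R(y_d)$ is at distance at least $\frac12\|u-v\|_{L^q}$ from one of them. $\square$

In the setting of Theorem 5.1, problem $(\mathcal{OC})$ with $\beta=\delta$ therefore has the optimal worst-case order. So does its discretization, with $\beta=\delta+h^{1/2}$, when $h$ is at most a fixed positive power of $\delta$. The choice of $\beta$ requires no knowledge of $M$ or $G$. Particular coefficients may be recovered faster, and no optimality is asserted for $n=2$.
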